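# A Lower Bound on Uniform Likelihood Ratio Thresholds for Granger Influenciability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stable Gaussian autoregression of order $p$ on $K$ channels, the vanishing of a *directed transfer function* (DTF) at all frequencies amounts to $p(K-1)$ polynomial restrictions. We prove that the likelihood ratio statistic for these restrictions is asymptotically bounded by $\chi^2_{p(K-1)}$ at every fixed null model, singular ones included, and that this bound is attained. We then show that it cannot be made uniform, even up to a factor independent of $K$. For fixed $p$, a nonrandom threshold that controls the large sample false alarm rate uniformly near white noise must be at least $K^{4/3-o(1)}$ as $K\to\infty$. The networks responsible have no directed path from source to target. For $p=1$, uniformity first fails at four channels.

## 1 Introduction

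Directed transfer function [1] measures how much of the activity originating in one structure arrives at another, by whatever route. Partial directed coherence [2] describes the individual links along those routes.

Extending the thresholds of Eichler [3], Baccalá, Takahashi and Sameshima [4] showed that, at one frequency, the null distribution of DTF is a weighted sum of at most two $\chi^2_1$ variables. On this basis they proposed the notion of *Granger influenciability*. Complete absence of influence concerns all frequencies at once, so one may ask how far a chi-square calibration extends to it.

The all-frequency hypothesis says that an impulse response vanishes, which imposes $p(K-1)$ restrictions [5, Sec. 2.3]. Restrictions of this kind have singular points. Wald statistics may need modification there [6] and can even diverge [7], while likelihood ratio limits depend on tangent cones and may exceed the usual chi-square [8]. Uniform bounds for the equivalent minimum distance statistic are known in terms of curvature [9] and for a single degenerate restriction [10]. To our knowledge, neither the pointwise nor the uniform validity of the chi-square threshold has been settled for DTF with general $K$.

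Here we prove the first and disprove the second by a polynomial factor in $K$. The main ingredient is algebraic: a real $N\times N$ matrix can be forced to vanish by nilpotency conditions comprising only $N^{3/2+o(1)}$ equations, whereas a complex one needs $N^2$.

Sec. 2 defines the test and Sec. 3 summarizes the results. Small networks illustrate them in Sec. 4, and Sec. 5 discusses their scope. All proofs are in the Appendix.

## 2 Background

Consider the stable, stationary model on $K\ge2$ channels

$$\mathbf x(n)=\sum_{l=1}^p\mathbf A(l)\mathbf x(n-l)+\mathbf w(n),\tag{1}$$

whose innovations are independent $\mathcal N(0,\boldsymbol\Sigma_{\mathbf w})$ vectors with $\boldsymbol\Sigma_{\mathbf w}$ positive definite. We observe $n_s$ points and $p$ initial values. Both $K$ and $p$ are fixed as $n_s\to\infty$, and statements about large $K$ take this limit first.

Write $\mathbf A=[\mathbf A(1)\cdots\mathbf A(p)]$, $\bar{\mathbf A}(z)=\mathbf I-\sum_l\mathbf A(l)z^l$ and $\mathbf H(\lambda)=\bar{\mathbf A}(e^{-\mathbf j2\pi\lambda})^{-1}$. Number the source $1$ and the target $K$. All three DTF variants in [4] vanish exactly where $H_{K1}$ does, so the hypothesis is

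$$H_0:\quad H_{K1}(\lambda)=0\quad\text{for all }\lambda.\tag{2}$$

Let $\mathbf M_{\mathbf A}(z)$ be $\bar{\mathbf A}(z)$ without its first row and last column. By Cramer's rule, (2) says that $\mathbf A$ belongs to

$$\mathcal V=\{\mathbf A\in\mathbb R^{K\times Kp}:\det\mathbf M_{\mathbf A}(z)\equiv0\}.$$

The determinant has no constant term and has degree at most $p(K-1)$, which gives the number of restrictions.

Let $\hat{\boldsymbol\Sigma}(\mathbf A')$ be the mean outer product of the residuals under coefficients $\mathbf A'$, and let $\hat{\mathbf A}$ be the least squares estimate. Conditionally on the initial values, the likelihood ratio statistic is

$$T=n_s\inf_{\mathbf A'\in\mathcal V}\log\frac{\det\hat{\boldsymbol\Sigma}(\mathbf A')}{\det\hat{\boldsymbol\Sigma}(\hat{\mathbf A})}.\tag{3}$$

The test rejects when $T>\kappa$, for a nonrandom threshold $\kappa>0$.

## 3 Result Overview

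### 3.1 Fixed Null Models

At every fixed model (1) satisfying (2),

$$\limsup_{n_s\to\infty}P(T>\kappa)\le P(\chi^2_{p(K-1)}>\kappa),\tag{4}$$

and some models attain equality (Theorem 1). No rank condition or exclusion of path cancellations is needed.

### 3.2 Uniform Thresholds

Fix any neighbourhood of $\mathbf A=\mathbf 0$ consisting of stable models. Let $\mathcal U$ contain those of its models that have $\boldsymbol\Sigma_{\mathbf w}=\mathbf I$ and no directed path from $1$ to $K$, where $j\to i$ means that some $a_{ij}(l)\ne0$. All of them satisfy (2). Their worst false alarm rate is

$$\bar\alpha(\kappa)=\liminf_{n_s\to\infty}\ \sup_{\mathcal U}P(T>\kappa).$$

The main result (Theorem 2) is that, for an absolute constant $C$, all sufficiently large $K$ and every $p$,

$$\bar\alpha(\kappa)\ge P(\chi^2_{\nu(K)}>\kappa),\qquad \nu(K)\ge K^{4/3}e^{-C\sqrt{\log K}}.\tag{5}$$

Hence, for any $\varepsilon>0$, thresholds $\kappa\le K^{4/3-\varepsilon}$ give $\bar\alpha(\kappa)\to1$ as $K\to\infty$. At fixed $p$, this includes every constant multiple of the threshold suggested by (4).

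A simpler construction applies to few channels (Theorem 3). For $p=1$ and $K=2q+2\ge4$,

$$\bar\alpha(\kappa)\ge2^{-q}\sum_{j=0}^q\binom qjP(\chi^2_{K-1+j}>\kappa).\tag{6}$$

## 4 Illustrations

**Example 1.** Let $p=1$. For $K=2$, hypothesis (2) reads $a_{21}=0$. For $K=3$, it reads $a_{31}=a_{32}a_{21}=0$. In both cases $\mathcal V$ is a finite union of linear subspaces of codimension $K-1$. Applying Proposition 1 along convergent subsequences shows that (4) holds uniformly on compact sets of null models.

**Example 2.** With $\sigma=n_s^{-1/2}$, consider the network $1\to2\leftarrow3\to4$:

$$\begin{aligned}
x_1(n)&=w_1(n),\\
x_2(n)&=\sigma t\,x_1(n-1)+\sigma t^3x_3(n-1)+w_2(n),\\
x_3(n)&=w_3(n),\\
x_4(n)&=\sigma t\,x_3(n-1)+w_4(n).
\end{aligned}$$

For large $t$, a first order null fit must essentially remove the estimated links $1\to3$, $2\to4$ and $1\to4$. These account for the expected three degrees of freedom.

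Half of the time, however, the estimate of the absent link $2\to3$ is negative. It then turns the pair $(x_2,x_3)$ into an oscillator, which has no real invariant direction in which to hide the source from the target. That estimate must be removed as well. Letting $n_s\to\infty$ and then $t\to\infty$, the nominal $5\%$ test rejects at least $7.4\%$ of the time.

**Example 3.** Parallel copies of this pair, given well separated poles, lead to (6). The table evaluates that bound at the nominal $5\%$ threshold. Its entries are rounded values of the formula, not simulations.

| $K$ | $\kappa$ | right side of (6) |
|---|---|---|
| 4 | 7.81 | 0.074 |
| 64 | 82.5 | 0.36 |
| 128 | 154.3 | 0.58 |

## 5 Discussion

By (4), the inference of [4] extends to a single pointwise valid test of Granger influenciability. By (5), a Bartlett type factor bounded in $K$ cannot make that test uniformly valid. The failure is invisible to the tangent cone analysis of [8], because a smooth branch of codimension $p(K-1)$ passes through every null model.

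The phenomenon depends on the coefficients being real. Klartag [11, Cor. 1.2] proved that the squared distance from a standard complex Gaussian vector to the zero set of $r$ entire functions vanishing at the origin is stochastically at most $\chi^2_{2r}$, its law for a linear subspace. The complex version of the limit problem in Sec. A.3 therefore has no such example.

Differences between real and complex feedback are also known in pole placement, for systems with as many states as gains [12, 13]. In the present construction, $N^{3/2+o(1)}$ states suffice to confine $N^2$ real gains locally.

The bound (5) has three limitations:

- It is not known to be sharp. Inserting the true coefficients in (3) gives the upper bound $\chi^2_{pK^2}$ uniformly on compact sets, so the correct exponent lies between $4/3$ and $2$.
- Its constants are large, and no explicit sample size is given. At usual channel counts, (6) is the informative bound.
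- It does not cover data dependent thresholds or other test statistics.

## Appendix

## A Propositions

Matrix norms and distances are Frobenius throughout.

### A.1 Reduction to a Distance

**Proposition 1.** *Let the true parameters $(\mathbf A_{n_s},\boldsymbol\Sigma_{n_s})$, with $\mathbf A_{n_s}\in\mathcal V$, converge to a stable model $(\mathbf A,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma$ positive definite. Let $\boldsymbol\Gamma$ be the covariance of the $p$ stacked lags in the limit model, and put*

$$\boldsymbol\Xi_{n_s}=\sqrt{n_s}\,\boldsymbol\Sigma^{-1/2}(\hat{\mathbf A}-\mathbf A_{n_s})\boldsymbol\Gamma^{1/2},\qquad
\mathcal V_{n_s}=\sqrt{n_s}\,\boldsymbol\Sigma^{-1/2}(\mathcal V-\mathbf A_{n_s})\boldsymbol\Gamma^{1/2}.$$

*Then $\boldsymbol\Xi_{n_s}$ converges in distribution to a matrix of independent standard normal variables, and*

$$T=\operatorname{dist}^2(\boldsymbol\Xi_{n_s},\mathcal V_{n_s})+o_P(1).\tag{A.1}$$

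**Proof.** Let $\hat{\boldsymbol\Gamma}$ be the sample second moment of the stacked lags $\bar{\mathbf x}(n)$, and let $\hat{\boldsymbol\Sigma}=\hat{\boldsymbol\Sigma}(\hat{\mathbf A})$. For a constant sequence, both are consistent and $\sqrt{n_s}\operatorname{vec}(\hat{\mathbf A}-\mathbf A)$ tends to $\mathcal N(0,\boldsymbol\Gamma^{-1}\otimes\boldsymbol\Sigma)$ [5, Sec. 3.2].

For a varying sequence, drive each model and the limit model with the same standard noise. Their moving average coefficients converge in $\ell^2$, so the two processes differ by $o(1)$ in mean square. The two versions of $\hat{\boldsymbol\Gamma}$ then differ by $o(1)$ in $L^1$. The two martingale sums $n_s^{-1/2}\sum_n\mathbf w(n)\bar{\mathbf x}^T(n)$ differ by $o(1)$ in $L^2$. The same limits therefore hold.

Put $\boldsymbol\Delta=\hat{\boldsymbol\Sigma}^{-1/2}(\hat{\mathbf A}-\mathbf A')\hat{\boldsymbol\Gamma}^{1/2}$. By least squares orthogonality, the determinant ratio in (3) equals $\det(\mathbf I+\boldsymbol\Delta\boldsymbol\Delta^T)$, which lies between $1+\|\boldsymbol\Delta\|^2$ and $\exp\|\boldsymbol\Delta\|^2$. Hence

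$$n_s\log(1+D/n_s)\le T\le D,\qquad D=n_s\inf_{\mathbf A'\in\mathcal V}\|\boldsymbol\Delta\|^2.$$

Taking $\mathbf A'=\mathbf A_{n_s}$ shows that $D=O_P(1)$, so $T=D+o_P(1)$. Replacing $\hat{\boldsymbol\Sigma}$ and $\hat{\boldsymbol\Gamma}$ by their limits changes $\|\boldsymbol\Delta\|$ by a factor $1+o_P(1)$, uniformly in $\mathbf A'$. ∎

### A.2 Fixed Null Models

Bounding a likelihood ratio through a linear subspace of the tangent cone is a standard device [8]. The next proposition supplies the subspace. Its dimension count is of the kind used for minimal polynomial bases [14].

**Proposition 2.** *Every $\mathbf A\in\mathcal V$ lies on a smooth submanifold of $\mathbb R^{K\times Kp}$ that has codimension $p(K-1)$ and is contained in $\mathcal V$.*

**Proof.** Put $k=K-1$ and $\mathbf M=\mathbf M_{\mathbf A}$. The $k\times k$ matrix $\mathbf M(0)$ has rank $k-1$ and does not depend on $\mathbf A$. Choose a nonzero real polynomial column $\mathbf v$ of least degree $r$ with $\mathbf{Mv}=\mathbf 0$. Its entries have no common factor, so $\mathbf v(0)\ne\mathbf 0$.

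Let $\mathcal P_s$ denote the real polynomials of degree at most $s$, with $\mathcal P_{-1}=\{0\}$. On polynomial rows define

$$\Phi_s:\mathcal P_s^k\to\mathcal P_{s+r},\qquad\mathbf a\mapsto\mathbf{av}.$$

We claim that $\Phi_{p-1}$ is onto. For $s\ge p$, consider evaluation at $z=0$ on $\ker\Phi_s$. Its kernel is $z\ker\Phi_{s-1}$. Its image annihilates $\mathbf v(0)$ and contains the rows of $\mathbf M(0)$, so it has dimension $k-1$. Thus $\operatorname{rank}\Phi_s=\operatorname{rank}\Phi_{s-1}+1$, and the range of $\Phi_s$ has the same codimension for all $s\ge p-1$.

For large $s$ that codimension is zero. Indeed, divide a given polynomial by an entry of $\mathbf v$ of degree $r$, and express the remainder through Bézout's identity. This proves the claim.

For $\mathbf u\in\mathcal P_{r-1}^k$, set

$$\Psi(\mathbf A',\mathbf u)=z^{-1}\mathbf M_{\mathbf A'}(z)\,(\mathbf v+z\mathbf u).$$

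This belongs to $\mathcal P_{p+r-1}^k$ because $\mathbf M(0)\mathbf v(0)=\mathbf 0$. At $(\mathbf A,\mathbf 0)$, the derivative in $\mathbf A'$ applies $-\Phi_{p-1}$ row by row, so it is onto. Near that point, $\Psi^{-1}(\mathbf 0)$ is therefore a manifold of dimension

$$pK^2+kr-k(p+r)=pK^2-pk.$$

A tangent vector $(\mathbf 0,\mathbf u)$ satisfies $\mathbf{Mu}=\mathbf 0$, and minimality of $r$ forces $\mathbf u=\mathbf 0$. Projection onto $\mathbf A'$ is thus locally an embedding. Its image lies in $\mathcal V$, since $\mathbf v+z\mathbf u\ne\mathbf 0$. ∎

**Theorem 1.** *Inequality (4) holds at every fixed model (1) satisfying (2). If $a_{i+1,i}(p)=1$ for $1\le i\le K-2$ and all other coefficients vanish, then $T$ converges in distribution to $\chi^2_{p(K-1)}$.*

**Proof.** After the rescaling in Proposition 1, the manifold of Proposition 2 converges on bounded sets to a linear subspace $\mathcal L$ of codimension $p(K-1)$. Hence $T\le\operatorname{dist}^2(\boldsymbol\Xi_{n_s},\mathcal L)+o_P(1)$, which gives (4).

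The stated chain is stable because $\det\bar{\mathbf A}\equiv1$. The cofactors of the last row of $\mathbf M_{\mathbf A}$ form the vector $\pm(1,z^p,\dots,z^{p(K-2)})$. For $j<K$, the derivative of $\det\mathbf M_{\mathbf A}$ with respect to $a_{Kj}(l)$ is therefore $\pm z^{l+p(j-1)}$. These are $p(K-1)$ distinct monomials. So $\mathcal V$ itself is locally a manifold of that codimension, and $T=\operatorname{dist}^2(\boldsymbol\Xi_{n_s},\mathcal L)+o_P(1)$. ∎

### A.3 Behaviour Near White Noise

Let $\mathcal C\subset\mathbb R^{K\times K}$ be the set $\mathcal V$ for $p=1$. For a matrix $\boldsymbol\Theta$, let $\mathbf B$ be its block on the interior channels $2,\dots,K-1$. Let $\mathbf b$ be the column of links from $1$ into these channels, and $\mathbf c$ the row of links from them to $K$. Taking a Schur complement with $\mu=1/z$ gives

$$\boldsymbol\Theta\in\mathcal C\iff\theta_{K1}+\mathbf c(\mu\mathbf I-\mathbf B)^{-1}\mathbf b\equiv0.\tag{A.2}$$

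Equivalently, $\theta_{K1}=0$ and $\mathbf{cB}^j\mathbf b=0$ for all $j\ge0$. The set $\mathcal C$ is closed. It is invariant under scalar multiplication and under similarity transformations of the interior channels.

Call a nonempty closed set $\mathcal F\subset\mathbb R^{K\times K}$ *confining* if, for all $R,\varepsilon>0$, there is $\boldsymbol\Theta\in\mathcal C$ such that

$$\|\mathbf E\|\le R,\quad\boldsymbol\Theta+\mathbf E\in\mathcal C\quad\Longrightarrow\quad\operatorname{dist}(\mathbf E,\mathcal F)\le\varepsilon.\tag{A.3}$$

**Proposition 3.** *Let $\mathcal F$ be confining, and let $\mathbf G$ be a $K\times K$ matrix of independent standard normal variables. Then, for every $p$,*

$$\bar\alpha(\kappa)\ge P(\operatorname{dist}^2(\mathbf G,\mathcal F)>\kappa).$$

**Proof.** We first show that every $\boldsymbol\Theta\in\mathcal C$ satisfies

$$\bar\alpha(\kappa)\ge P(\operatorname{dist}^2(\boldsymbol\Theta+\mathbf G,\mathcal C)>\kappa).\tag{A.4}$$

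The span of the vectors $\mathbf B^j\mathbf b$ is invariant under $\mathbf B$, contains $\mathbf b$, and is annihilated by $\mathbf c$. An orthogonal transformation of the interior channels makes it a coordinate subspace without changing the right side of (A.4). No link then leaves the set formed by those coordinates and channel $1$. We may therefore assume that $\boldsymbol\Theta$ has no path from $1$ to $K$.

Take $\boldsymbol\Sigma_{\mathbf w}=\mathbf I$ and $\mathbf A_{n_s}=[\mathbf 0\cdots\mathbf 0\ \ \boldsymbol\Theta/\sqrt{n_s}]$. This model eventually belongs to $\mathcal U$, and Proposition 1 applies with $\boldsymbol\Gamma=\mathbf I$.

Suppose that points $\mathbf E_{n_s}\in\mathcal V_{n_s}$ converge along a subsequence to $[\mathbf E(1)\cdots\mathbf E(p)]$. Rescaling $z$ shows that $\mathcal V$ is invariant under $\mathbf A(l)\mapsto\rho^l\mathbf A(l)$. Apply this to $\mathbf A_{n_s}+\mathbf E_{n_s}/\sqrt{n_s}$ with $\rho=n_s^{1/(2p)}$. All lags below $p$ tend to zero, so

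$$[\mathbf 0\cdots\mathbf 0\ \ \boldsymbol\Theta+\mathbf E(p)]\in\mathcal V,\qquad\text{that is,}\qquad\boldsymbol\Theta+\mathbf E(p)\in\mathcal C.$$

By Skorokhod's representation, we may let $\boldsymbol\Xi_{n_s}$ converge almost surely, with last block tending to $\mathbf G$. Its nearest points in $\mathcal V_{n_s}$ stay bounded because $\mathbf 0\in\mathcal V_{n_s}$. Consequently

$$\liminf_{n_s\to\infty}\operatorname{dist}(\boldsymbol\Xi_{n_s},\mathcal V_{n_s})\ge\operatorname{dist}(\boldsymbol\Theta+\mathbf G,\mathcal C).$$

Fatou's lemma and (A.1) give (A.4).

Now choose $\boldsymbol\Theta$ as in (A.3), and let $\boldsymbol\Theta+\mathbf E$ be a point of $\mathcal C$ nearest to $\boldsymbol\Theta+\mathbf G$. Then $\|\mathbf E\|\le2\|\mathbf G\|$. On the event $\|\mathbf G\|\le R/2$, it follows that $\|\mathbf G-\mathbf E\|\ge\operatorname{dist}(\mathbf G,\mathcal F)-\varepsilon$. Let $R\to\infty$ and $\varepsilon\to0$. ∎

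### A.4 Nilpotent Compressions

A *compression of size $a$* is a map $\mathbf Z\mapsto\mathbf{UZW}$ on $N\times N$ matrices, where $\mathbf U\in\mathbb R^{a\times N}$ and $\mathbf W\in\mathbb R^{N\times a}$. A finite family of compressions is *determining* if the only real $\mathbf Z$ that makes all of them nilpotent is $\mathbf Z=\mathbf 0$.

Nilpotency in size $a$ consists of $a$ homogeneous equations. Excluding nonzero complex solutions would thus require total size at least $N^2$. Far less suffices over the reals.

**Proposition 4.** *For integers $h,d\ge2$ and $N=d^{2h}$, there is a determining family of total size at most $2h\,4^hd^{3h+1}$.*

**Proof.** Index the rows and columns of $\mathbf Z$ by $\{0,\dots,d-1\}^{2h}$, and form the polynomial

$$Z(y,y')=\sum_{\beta,\gamma}Z_{\beta\gamma}\,y^\beta(y')^\gamma,\qquad y,y'\in\mathbb R^{2h}.$$

For arbitrary multi-indices $\beta,\gamma$, put

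$$\tau_{\beta\gamma}(y)=\big[\partial_y^\beta(-\partial_{y'})^\gamma Z\big](y,y).$$

For any point $\omega$ and any list $\mathcal B$ of multi-indices, the matrix $[\tau_{\beta\gamma}(\omega)]_{\beta,\gamma\in\mathcal B}$ is a compression of $\mathbf Z$ of size $|\mathcal B|$.

We split the variables into halves, as in the familiar two step evaluation of a Kronecker product. For $0\le j\le h(d-1)$, let $\mathcal B'_j$ list the multi-indices with sum $j$, entries below $d$, and support in the first $h$ coordinates. Define $\mathcal B''_j$ likewise for the last $h$ coordinates.

At each $\omega\in\{0,\dots,2d-2\}^{2h}$, take the compressions for every $\mathcal B'_j$, every $\mathcal B''_k$, and every concatenation $(\mathcal B'_j,\mathcal B''_k)$. Since $\sum_j|\mathcal B'_j|=\sum_k|\mathcal B''_k|=d^h$, their total size is

$$(2d-1)^{2h}\cdot2d^h\,\big(h(d-1)+2\big)\le2h\,4^hd^{3h+1}.$$

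Suppose that all are nilpotent, so that their squares have zero trace. Subtracting the traces for $\mathcal B'_j$ and $\mathcal B''_k$ from the trace for their concatenation gives

$$\sum_{\beta\in\mathcal B'_j,\ \gamma\in\mathcal B''_k}\tau_{\beta\gamma}(\omega)\,\tau_{\gamma\beta}(\omega)=0\qquad\text{for all }j,k,\omega.\tag{A.5}$$

Assume that $\mathbf Z\ne\mathbf 0$. By Taylor's formula, some $\tau_{\beta\gamma}$ is a nonzero polynomial. Let $s$ be the least value of $|\beta|+|\gamma|$ for which this happens. The chain rule gives

$$\partial_i\tau_{\beta\gamma}=\tau_{\beta+e_i,\gamma}-\tau_{\beta,\gamma+e_i},$$

and the left side vanishes when $|\beta|+|\gamma|=s-1$. Therefore

$$\tau_{\beta\gamma}=\tau_{\beta+\gamma,0}=\tau_{\gamma\beta}\qquad\text{whenever }|\beta|+|\gamma|=s,\tag{A.6}$$

which also holds trivially if $s=0$.

Choose $\beta^*$ with $|\beta^*|=s$ and $\tau_{\beta^*,0}\not\equiv0$. Its entries are below $d$, since $Z$ has degree below $d$ in each variable. The polynomial $\tau_{\beta^*,0}$ has degree at most $2d-2$ in each variable, so it is nonzero at some grid point $\omega$.

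Let $j$ and $k$ be the sums of the two halves of $\beta^*$. By (A.6), the left side of (A.5) is a sum of real squares, one of which is $\tau_{\beta^*,0}(\omega)^2>0$. This is a contradiction. ∎

### A.5 Uniform Threshold Theorem

The next construction places $\mathbf Z$ in a feedback loop whose poles must match those of a reference branch. Each cluster of poles enforces one nilpotency condition.

**Proposition 5.** *Suppose that a determining family on $N\times N$ matrices has total size $m$, and that $K\ge2m+2N+2$. Then some linear subspace of codimension $N^2$ is confining.*

**Proof.** Write the family as $\mathbf U_g\mathbf Z\mathbf W_g$, with sizes $m_g$, for $g=1,2,\dots$. Stack the $\mathbf U_g$ into $\mathbf U\in\mathbb R^{m\times N}$, and place the $\mathbf W_g$ side by side in $\mathbf W\in\mathbb R^{N\times m}$. Let $\boldsymbol\Lambda_\delta$ be diagonal, with entries $g+i\delta^2$, $1\le i\le m_g$, in block $g$. For small $\delta>0$ these entries are distinct and nonzero.

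Choose disjoint sets of interior channels $X,P,Q,X'$ of sizes $m,N,N,m$. In this order, define $\boldsymbol\Theta_\delta(\mathbf Z)$ by

$$\mathbf B=\begin{bmatrix}\boldsymbol\Lambda_\delta&0&\mathbf U&0\\ \mathbf W&0&0&0\\0&\mathbf Z&0&0\\0&0&0&\boldsymbol\Lambda_\delta\end{bmatrix},\qquad
\mathbf b=\begin{bmatrix}\mathbf 1\\0\\0\\ \mathbf 1\end{bmatrix},\qquad
\mathbf c=\begin{bmatrix}\mathbf 1^T&0&0&-\mathbf 1^T\end{bmatrix},$$

with all other entries zero. The rational function in (A.2) is

$$\mathbf 1^T(\mu\mathbf I-\boldsymbol\Lambda_\delta-\mu^{-2}\mathbf{UZW})^{-1}\mathbf 1-\mathbf 1^T(\mu\mathbf I-\boldsymbol\Lambda_\delta)^{-1}\mathbf 1.\tag{A.7}$$

In particular, $\boldsymbol\Theta_\delta(\mathbf 0)\in\mathcal C$. We show that $\mathcal F=\{\mathbf E:\mathbf E_{QP}=\mathbf 0\}$ is confining. Fix $R,\varepsilon>0$.

*Step 1: perturbations of the $(Q,P)$ block.* We claim that, for sufficiently small $\delta$,

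$$\|\mathbf Y\|\le R,\quad\boldsymbol\Theta_\delta(\delta\mathbf Y)\in\mathcal C\quad\Longrightarrow\quad\|\mathbf Y\|\le\varepsilon/2.\tag{A.8}$$

Otherwise there are counterexamples $\mathbf Y_\delta\to\mathbf Y\ne\mathbf 0$ along a sequence $\delta\to0$. The second term of (A.7) has a pole at every $g+i\delta^2$, so the first must have one too. Thus

$$f_\delta(\mu)=\det(\mu\mathbf I-\boldsymbol\Lambda_\delta-\delta\mu^{-2}\mathbf{UY}_\delta\mathbf W)$$

vanishes at all these points.

Fix $g$, put $\mu=g+\delta\eta$, and divide the rows of block $g$ by $\delta$. Every other block row $g'$ tends to $(g-g')\mathbf I$ on the diagonal and to zero elsewhere. Hence, locally uniformly in complex $\eta$,

$$\delta^{-m_g}f_\delta(g+\delta\eta)\longrightarrow\det(\eta\mathbf I-g^{-2}\mathbf U_g\mathbf Y\mathbf W_g)\prod_{g'\ne g}(g-g')^{m_{g'}}.$$

The left side has $m_g$ distinct zeros $\eta=i\delta$, all tending to $0$. By Hurwitz's theorem, the limit has a zero of order $m_g$ at $0$. So $\mathbf U_g\mathbf Y\mathbf W_g$ is nilpotent for every $g$, which forces $\mathbf Y=\mathbf 0$. This contradiction proves (A.8).

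*Step 2: arbitrary perturbations.* Fix $\delta$ satisfying (A.8). Let $\mathbf D_t$ be diagonal, equal to $t$ on $P$, to $t^{-1}$ on $Q$, and to $1$ elsewhere. Put

$$\boldsymbol\Theta^{(t)}=\delta^{-1}t^2\,\mathbf D_t\boldsymbol\Theta_\delta(\mathbf 0)\mathbf D_t^{-1}\in\mathcal C.$$

Suppose that (A.3) fails for $\boldsymbol\Theta^{(t)}$ at arbitrarily large $t$. Then there are counterexamples $\mathbf E_t\to\mathbf E$ with $\varepsilon\le\|\mathbf E_{QP}\|\le R$. The invariances of $\mathcal C$ give

$$\boldsymbol\Theta_\delta(\mathbf 0)+\delta t^{-2}\mathbf D_t^{-1}\mathbf E_t\mathbf D_t\in\mathcal C.$$

In the second term, the $(Q,P)$ block of $\mathbf E_t$ is multiplied by $\delta$, and every other entry by at most $\delta/t$. Since $\mathcal C$ is closed, $\boldsymbol\Theta_\delta(\delta\mathbf E_{QP})\in\mathcal C$. This contradicts (A.8). ∎

**Theorem 2.** *Let $h,d\ge2$ be integers and let $K\ge5h\,4^hd^{3h+1}$. Then, for every $p\ge1$ and $\kappa>0$,*

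$$\bar\alpha(\kappa)\ge P(\chi^2_{d^{4h}}>\kappa).$$

*In particular, (5) holds for all sufficiently large $K$.*

**Proof.** For the family of Proposition 4,

$$2m+2N+2\le4h\,4^hd^{3h+1}+4d^{2h}\le K.$$

Proposition 5 gives a confining subspace of codimension $N^2=d^{4h}$, and Proposition 3 gives the first assertion.

For (5), take

$$h=\big\lceil\sqrt{\log K}\,\big\rceil,\qquad d=\Big\lfloor\big(K/(5h4^h)\big)^{1/(3h+1)}\Big\rfloor.$$

Both are at least $2$ for large $K$, and

$$\log d^{4h}\ge\frac{4h}{3h+1}\log K-O(h)=\frac43\log K-O(\sqrt{\log K}).\qquad∎$$

### A.6 Few Channels

**Theorem 3.** *Inequality (6) holds for $p=1$ and $K=2q+2\ge4$.*

**Proof.** Group the interior channels into $q$ pairs $(i,i')$. Let $\mathcal F$ consist of the matrices with $E_{K1}=0$ and, for every pair,

$$E_{i'1}=E_{Ki}=0,\qquad E_{i'i}\ge0.$$

Given the number $J$ of negative entries among the $G_{i'i}$, the variable $\operatorname{dist}^2(\mathbf G,\mathcal F)$ is $\chi^2_{K-1+J}$. Since $J$ is binomial with parameters $(q,1/2)$, Proposition 3 reduces (6) to showing that $\mathcal F$ is confining.

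Give pair $g=0,\dots,q-1$ the coefficients $(sg\mathbf I+\mathbf B_0,\mathbf b_0,\mathbf c_0)$, where

$$\mathbf B_0=\begin{bmatrix}0&t^3\\0&0\end{bmatrix},\qquad\mathbf b_0=\begin{bmatrix}t\\0\end{bmatrix},\qquad\mathbf c_0=\begin{bmatrix}0&t\end{bmatrix}.$$

Set all other entries to zero. The resulting matrix belongs to $\mathcal C$.

Suppose that, for some $R$ and $\varepsilon$, condition (A.3) fails for all $s,t$. Fix $t$ and let $s\to\infty$ along a subsequence on which counterexamples converge to some $\mathbf E_t$. Then $\|\mathbf E_t\|\le R$, $(\mathbf E_t)_{K1}=0$ and $\operatorname{dist}(\mathbf E_t,\mathcal F)\ge\varepsilon$.

For pair $g$, let $(\tilde{\mathbf B},\tilde{\mathbf b},\tilde{\mathbf c})$ be $(\mathbf B_0,\mathbf b_0,\mathbf c_0)$ plus the corresponding entries of $\mathbf E_t$. Evaluate (A.2) for the perturbed matrices at $\mu=sg+\eta$, with $|\eta|>t^3+R$ fixed. The block of $\mu\mathbf I-\mathbf B$ belonging to the other pairs has inverse $O(1/s)$. Block inversion therefore gives, in the limit,

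$$\tilde{\mathbf c}(\eta\mathbf I-\tilde{\mathbf B})^{-1}\tilde{\mathbf b}=0.$$

As this holds for all large $\eta$, we have $\tilde{\mathbf c}\tilde{\mathbf b}=\tilde{\mathbf c}\tilde{\mathbf B}\tilde{\mathbf b}=0$.

For large $t$, both $\tilde b_1$ and $\tilde c_2$ are nonzero, so $\tilde{\mathbf b}$ is an eigenvector of $\tilde{\mathbf B}$. With $y=\tilde b_2/\tilde b_1=O(1/t)$, this says

$$\tilde B_{12}\,y^2=\tilde B_{21}+(\tilde B_{22}-\tilde B_{11})y.$$

The right side is bounded and $\tilde B_{12}=t^3+O(1)$. It follows that $\tilde B_{21}\ge-O(1/t)$ and $y=O(t^{-3/2})$. Hence $\tilde b_2=y\tilde b_1$ and $\tilde c_1=-y\tilde c_2$ are both $O(t^{-1/2})$. This holds for every pair, so $\operatorname{dist}(\mathbf E_t,\mathcal F)\to0$, a contradiction. ∎
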